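# Constrained M-Estimation without Strict Complementarity: The Sharp Order of Primal-Dual Inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods for constrained stochastic optimization are called optimal when they match the offline constrained $M$-estimator. This benchmark is justified under strict complementarity, which fails whenever a correctly specified model has a parameter on its bound. We determine how far from optimal the benchmark can then be. Over all problems with $q$ weakly active constraints, the largest ratio between the local asymptotic risk of the $M$-estimator and the local minimax risk has exact order $\sqrt{q/\log q}$. The upper bound holds for every quadratic primal-dual loss, with a constant independent of the dimension, the conditioning and the noise covariance. Its proof rests on a Gaussian approximation for the centroids of an arbitrary convex partition. The bound is attained by a box-constrained least-squares problem, on which an explicit online estimator improves on the $M$-estimator by the full factor. We also show that a polynomial gap occurs with identity Hessian and a nonsingular factor-model covariance, find the sharp dependence on the condition number, and characterize when the $M$-estimator is exactly minimax.

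*Keywords:* constrained $M$-estimation; local minimax risk; weakly active constraints; nonsmooth functionals

## 1 Introduction

Consider the stochastic program

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E_{\zeta\sim P}[F(x;\zeta)]\quad\text{s.t.}\quad c(x)=0,\qquad \ell\le x\le u. \tag{1}$$

Let $w^\star=(x^\star,\lambda^\star,\mu^\star)$ be a local primal-dual solution. The constrained $M$-estimator $\hat w_k$ is the corresponding solution when $f$ is replaced by an average over $k$ samples.

The theory of online inference for (1) takes $\hat w_k$ as its target. Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) proved that its primal covariance is a local minimax lower bound, and attained that bound with projected methods. Gao, Ng, Mahoney and Na (2025) asked what optimality means for the whole primal-dual solution. They obtained the joint lower bound and attained it by stochastic sequential quadratic programming (SSQP), without projections.

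These results assume strict complementarity: every active bound has a positive multiplier. In a correctly specified model, however, $\nabla f(x^\star)=0$, so all multipliers vanish. Every active bound is then *weakly active*. For example, in the sign-constrained Poisson regression of Gao et al., each pollutant with no effect gives a weakly active bound if the model is correct.

At such a solution the limit law of $\hat w_k$ is known and is generally non-Gaussian (Shapiro, 1989; King and Rockafellar, 1993). The Hájek–Le Cam theorem no longer certifies it as optimal. We therefore ask: *how much better than the constrained $M$-estimator can an estimator be when strict complementarity fails?*

Let $R_M$ be the local asymptotic risk of the $M$-estimator under a quadratic loss, and let $R^\star$ be the local minimax risk. Our main theorem states that, over problems with $q\ge2$ weakly active bounds,

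$$\sup\frac{R_M}{R^\star}\ \asymp\ \sqrt{\frac{q}{\log q}}. \tag{2}$$

Thus an online method that reproduces the $M$-estimator can lose a polynomial factor, but never more than the factor in (2).

### 1.1 Backbone: centroids of active-set regions

Locally, the task is to estimate $S(\theta)$ from $\theta+Z$, where $Z$ is standard Gaussian and $S$ is the solution map of a quadratic program. The $M$-estimator becomes $S(\theta+Z)$. Its variance is at most $R^\star$, so the issue is its bias. A smoothing argument bounds the squared bias by $9\sqrt q\,R^\star$.

The logarithm comes from the fact that there are at most $2^q$ active sets. Each corresponds to a convex region on which $S$ is linear. Replacing the noise by the centroid of its region therefore leaves the bias unchanged. We prove that, after Gaussian smoothing at scale $q^{1/6}$, these centroids are hard to distinguish from a mixture of centered Gaussians with *smaller* covariances. Hence the noise covariance can be reduced at little cost in bias. An entropy bound lets us repeat this until its trace is $O(q/\log q)$. Only then do we apply the smoothing argument.

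### 1.2 Related literature and contribution

Nondifferentiable parameters admit no regular estimators (Hirano and Porter, 2012). Song (2014), Fang (2014) and Takatsu and Kuchibhotla (2024) develop local minimax bounds for them, and the first two construct corrected plug-in rules. Our reduction to a Gaussian problem is a standard limit-of-experiments argument (van der Vaart, 1998). Our contribution is the comparison of the risks in that problem.

The closest quantitative results concern particular functionals of an $N$-dimensional Gaussian mean. The plug-in rule loses a factor $\log N$ for the $\ell_1$ norm (Cai and Low, 2011, following Lepski, Nemirovski and Spokoiny, 1999). It loses a factor $\sqrt N$ for the $\ell_2$ norm (see Collier, Comminges and Tsybakov, 2017). Our lower bound embeds the latter functional in (1), using the folding construction of Ben-Tal and Nemirovski (2001). We are not aware of an earlier upper bound of the form (2) covering all solution maps.

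Other failures of empirical optimization have different causes. Chatterjee (2014) gives convex sets over which least squares is not globally minimax, and Kur, Putterman and Rakhlin (2023) trace such failures to bias. Jiang and Pananjady (2026) exhibit finite-sample gaps in unconstrained problems. Yang and Yuan (2026) find gaps in the regret of linear stochastic optimization caused by rare tail events. The gaps below persist as $k\to\infty$, under truncated loss, in strongly convex problems with Gaussian data.

### 1.3 Organization and notation

Section 2 defines the risks. Section 3 presents (2). Section 4 treats nonsingular noise and exact optimality, and Section 5 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_U$ for the orthogonal projection onto $U$. The letters $Z,Z',G,G'$ denote independent standard Gaussian vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

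## 2 Preliminary and Asymptotic Optimality

### 2.1 Weakly active constraints and the solution map

Let $\mathcal L$ be the Lagrangian of (1). Let $J_+$ be the Jacobian at $x^\star$ of the equality constraints and the bounds with positive multipliers. Let $J_0$ be the Jacobian of the $q$ weakly active bounds, written as inequalities "$\le0$".

**Assumption 1.** The box is bounded and $\ell<u$. The functions $c$ and $F(\cdot;\zeta)$ are $C^2$ near the box. The supremum over the box of $|F|+\|\nabla F\|+\|\nabla^2F\|$ has a finite fourth moment.

**Assumption 2.** The matrix $(J_+;J_0)$ has full row rank, and $\nabla_x^2\mathcal L^\star$ is positive definite on $\operatorname{null}(J_+)$.

Assumption 2 consists of LICQ and the strong second-order sufficient condition. For $q=0$ it reduces to the conditions of Gao et al.

For $y\in\mathbb R^d$, let $W(y)$ be the primal-dual solution of

$$\min_h\ \tfrac12h^\top\nabla_x^2\mathcal L^\star h+y^\top h\quad\text{s.t.}\quad J_+h=0,\qquad J_0h\le0, \tag{3}$$

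with zeros inserted for the inactive bounds. Put

$$H=\begin{pmatrix}\nabla_x^2\mathcal L^\star&J_+^\top\\J_+&0\end{pmatrix},\qquad E=(J_0\ \ 0),\qquad Ty=EH^{-1}(y;0),\qquad M=EH^{-1}E^\top .$$

Assumption 2 gives $M\succ0$. The multiplier $\nu$ of $J_0h\le0$ is the unique solution of

$$0\le\nu\ \perp\ Ty+M\nu\ge0,$$

and the other nontrivial components of $W(y)$ are $-H^{-1}((y;0)+E^\top\nu)$. For each $I\subseteq\{1,\dots,q\}$, the set of $y$ for which $\nu$ has support $I$ is defined by strict and weak homogeneous linear inequalities. On this set $\nu_I=-M_{II}^{-1}(Ty)_I$.

We estimate $Cw^\star$, where $C$ is any fixed matrix. This covers all quadratic primal-dual losses. Write $\Sigma=\operatorname{Cov}(\nabla F(x^\star;\zeta))=DD^\top$, where $D\in\mathbb R^{d\times n}$ has full column rank, and define

$$S(\theta)=CW(D\theta),\qquad \theta\in\mathbb R^n.$$

The map $S$ is continuous, piecewise linear and positively homogeneous. Let $U$ be the row space of $TD$, so that $r:=\dim U\le q$. Then $S(\theta)-S(\Pi_U\theta)$ is linear in $\theta$. Moreover, $U$ is partitioned into at most $2^q$ convex sets, on each of which $S$ is linear.

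### 2.2 Primal-dual local risks

Define

$$R^\star=\inf_\delta\sup_\theta\mathbb E\|\delta(\theta+Z)-S(\theta)\|^2,\qquad R_M=\sup_\theta\mathbb E\|S(\theta+Z)-S(\theta)\|^2,$$

and let $V=\operatorname{ess\,sup}_\theta\|\nabla S(\theta)\|_F^2$.

The number $V$ is the classical benchmark. If $\Sigma\succ0$, then $V=\max_I\operatorname{tr}(C\Omega_IC^\top)$. Here $\Omega_I$ is the optimal covariance of Gao et al., padded with zeros, when the weakly active bounds in $I$ are treated as active and the others as inactive.

Let $\mathcal B(\epsilon)=\{P':\chi^2(P'\|P)\le\epsilon\}$. For small $\epsilon$, each $P'\in\mathcal B(\epsilon)$ has a unique KKT point $w^\star(P')$ near $w^\star$. The local risk of a sequence of estimators $T_k$ is

$$\mathcal R(T_k)=\sup_{a,b>0}\ \limsup_{k\to\infty}\ \sup_{P'\in\mathcal B(a/k)}\mathbb E_{P'}\min\{b,\ k\|T_k-Cw^\star(P')\|^2\}.$$

Put $\xi=D^\dagger(\nabla F(x^\star;\zeta)-\nabla f(x^\star))$ and $\Xi_k=k^{-1/2}\sum_{i\le k}\xi_i$.

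**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\sqrt k(T_k-Cw^\star)=\delta(\Xi_k)+o_P(1)$ with $\delta$ continuous, then $\mathcal R(T_k)=\sup_\theta\mathbb E\|\delta(\theta+Z)-S(\theta)\|^2$. In particular, $\mathcal R(C\hat w_k)=R_M$.*

*(b) The infimum of $\mathcal R$ over all sequences of estimators is $R^\star$.*

*(c) $V\le R^\star\le R_M\le\max\{1,r\}V$.*

In particular, the $M$-estimator is exactly minimax when $q\le1$.

## 3 The Sharp Inefficiency of the $M$-Estimator

**Theorem 2 (Main theorem).** *Let $q\ge2$. For every problem satisfying Assumptions 1 and 2 with $q$ weakly active bounds, and for every $C$,*

$$R_M\lesssim\sqrt{q/\log q}\ R^\star.$$

*Conversely, for every $q\ge2$ there is such a problem, with a strongly convex least-squares objective, Gaussian data and $C$ the identity, for which $R_M\gtrsim\sqrt{q/\log q}\ R^\star>0$.*

### 3.1 The upper bound

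The upper bound is a consequence of a statement about Gaussian functional estimation. For a function $S$, write $R^\star(S)$ for its minimax risk as defined above.

**Theorem 3.** *Let $q\ge\max\{r,2\}$. Let $S:\mathbb R^r\to\mathbb R$ be continuous and positively homogeneous. Suppose that $S$ is linear on each set of a partition of $\mathbb R^r$ into at most $2^q$ convex sets. Then*

$$\sup_\theta|\mathbb ES(\theta+Z)-S(\theta)|^2\lesssim\sqrt{q/\log q}\ R^\star(S).$$

The proof uses two lemmas. The first needs only homogeneity.

**Lemma 4.** *If $S:\mathbb R^n\to\mathbb R$ is Lipschitz and positively homogeneous, then for every $\theta$ and every $B\succeq0$,*

$$|\mathbb ES(\theta+B^{1/2}Z)-S(\theta)|^2\le9\|B\|_F\,R^\star(S).$$

The second lemma is the main technical step.

**Lemma 5 (Centroid lemma).** *Partition $\mathbb R^r$ into finitely many convex sets. Let $I$ be the index of the set containing $Z$, and let $p_i=\mathbb P(I=i)$. For $0\preceq B\preceq\mathrm{Id}$, put $X=B^{1/2}Z$ and*

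$$m_i=\mathbb E[X\mid I=i],\qquad\Gamma_i=\operatorname{Cov}(X\mid I=i),$$

*omitting indices with $p_i=0$. Then $\Gamma_i\preceq B$, and for every $\sigma\ge2$,*

$$d_{\rm TV}\Big(\operatorname{Law}(m_I+\sigma G),\ \sum_ip_i\,\mathcal N(0,\ B-\Gamma_i+\sigma^2\mathrm{Id})\Big)\le\frac{7\sqrt r}{\sigma^3}.$$

The bound does not depend on the number or shapes of the sets. It becomes small at $\sigma\asymp r^{1/6}$, whereas a constant multiple of the identity in the covariance remains detectable up to $\sigma\asymp r^{1/4}$. The room between these two scales allows us to apply the lemma polynomially many times.

### 3.2 A matching problem and an online estimator

**Theorem 6.** *Let $N\ge2$ and $q\ge(N-1)\lceil\log_2(2\pi N)\rceil$. There is a strongly convex least-squares problem in $(z,t)\in[0,1]^q\times[-1,1]$, with $\zeta\sim\mathcal N(0,\mathrm{Id}_N)$ and $q$ weakly active bounds, with the following properties when $C$ is the identity.*

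*(a) The $M$-estimator depends only on the running mean $\bar\zeta_k$, and $R_M\ge N/4$.*

*(b) Replacing its coordinate $\hat t_k$ by*

$$\hat t_k-\|\bar\zeta_k\|+\big(\|\bar\zeta_k\|^2-N/k\big)_+^{1/2} \tag{4}$$

*gives an estimator with local risk $\lesssim\sqrt N$.*

The correction (4) is fully online. The number $N$ in it can be replaced by the trace of the sample covariance, which changes the estimator by $o_P(k^{-1/2})$. No knowledge of $P$ is then needed.

## 4 Nonsingular Noise and Exact Optimality

The problem in Theorem 6 has a singular gradient covariance and an ill-conditioned Hessian. Neither feature is needed for a polynomial gap.

### 4.1 Nonnegative means under factor-model noise

Consider

$$F(x;\zeta)=\tfrac12\|x-\zeta\|^2,\qquad x\in[0,1]^q,\qquad\zeta\sim\mathcal N(0,\Sigma). \tag{5}$$

We estimate the averaged parameter $\mathbf 1^\top x^\star/q$, the functional used in the benchmark experiments of Gao et al. The limit problem is to estimate $q^{-1}\sum_i(\eta_i)_+$ from one draw of $\mathcal N(\eta,\Sigma)$, with $\eta\in\mathbb R^q$ unrestricted.

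For $\Sigma=\mathrm{Id}$, Theorem 1 of Cai and Low (2011) gives $R_M/R^\star\asymp\log q$. Common factors make the gap much larger.

**Theorem 7.** *There are absolute constants $K_0,c_0>0$ with the following property. Let $N\ge2$ and $q\ge K_0N^{3/2}\log N$. Let $A\in\mathbb R^{q\times N}$ have independent standard Gaussian entries, and put $\Sigma=AA^\top+\mathrm{Id}$. With probability at least $1-e^{-c_0q}$ over $A$, the averaged parameter in (5) satisfies*

$$V\lesssim1,\qquad R^\star\asymp\sqrt N,\qquad R_M\asymp N.$$

*In particular, $R_M/R^\star$ can be of order $(q/\log q)^{1/3}$.*

Here the classical bound, the minimax risk and the risk of the $M$-estimator lie on three different scales.

### 4.2 Dependence on conditioning

**Theorem 8.** *Suppose Assumptions 1 and 2 hold, $\Sigma\succ0$, and the loss is squared Euclidean error in $x$. If $\nabla_x^2\mathcal L^\star$ has condition number at most $\kappa$ on $\operatorname{null}(J_+)$, then $R_M\le\kappa R^\star$. For every $\kappa\ge1$, some such problem has $R_M\gtrsim\kappa R^\star>0$.*

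### 4.3 When the $M$-estimator is exactly minimax

**Theorem 9.** *Under Assumptions 1 and 2, $R_M=R^\star$ if and only if $R_M=V$.*

So whenever weak activity raises the risk of the $M$-estimator above the classical bound, part of the increase is avoidable.

For example, take (5) with $\Sigma=\mathrm{Id}$ and target $\mathbf 1^\top x^\star$. Then $V=q$, while the risk at $\theta=0$ is $q/2+q(q-1)/(2\pi)$. Minimaxity fails for every $q\ge5$. If the target is the sum of the primal variables and the lower-bound multipliers, it fails already for $q=2$, since $V=2$ and $R_M\ge2+4/\pi$.

## 5 Conclusion and Future Work

Without strict complementarity, matching the constrained $M$-estimator and being optimal are different goals. Their worst-case separation has exact order $\sqrt{q/\log q}$, and a one-pass estimator can realize it.

Two questions remain open. First, when $\Sigma\succ0$ we locate the worst-case ratio only between $(q/\log q)^{1/3}$ and $(q/\log q)^{1/2}$. Second, the improved rule in Theorem 7 comes from minimax duality, and we do not give a polynomial-time implementation of it.

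## References

- Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.
- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
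- Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.* 52.
- Duchi, J. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.
- Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper, UC San Diego.
- Gao, Y., Ng, M. K., Mahoney, M. W. and Na, S. (2025). Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948.
- Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Z. Angew. Math. Mech.* 21.
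- Hirano, K. and Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.
- Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization. Preprint.
- King, A. and Rockafellar, R. T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.* 18.
- Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.
- Robinson, S. (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5.
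- Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34.
- Shapiro, A. (1989). Asymptotic properties of statistical estimators in stochastic programming. *Ann. Statist.* 17.
- Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. arXiv:1403.2022.
- Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: local minimax bounds for non-differentiable functionals and irregular statistical models. arXiv:2405.06437.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

## Appendix A. Preparation Lemmas

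We use Gaussian concentration and the following known facts.

**(F1) Strong regularity** (Robinson, 1980, Theorems 2.1 and 4.1). Under Assumptions 1 and 2, if $\tilde f$ is sufficiently close to $f$ in $C^2$, then (1) with objective $\tilde f$ has a unique KKT point $\tilde w$ in a fixed neighborhood of $w^\star$. It satisfies $\tilde w-w^\star=O(\|y\|)$, where $y=\nabla\tilde f(x^\star)-\nabla f(x^\star)$. The linearized KKT system has a Lipschitz inverse, so Taylor expansion gives

$$\tilde w-w^\star=W(y)+o(\|y\|)\qquad\text{as }\|\tilde f-f\|_{C^2}\to0.$$

**(F2) Minimax theorem.** $R^\star(S)$ is the supremum of the Bayes risks of finitely supported priors. For finite parameter sets this is the usual minimax theorem. It extends to $\mathbb R^n$ by weak compactness: the sets $\{\delta:\text{risk at }\theta\le R\}$ are closed and convex in $L^2(\mathcal N(0,\mathrm{Id}))$, and the set for $\theta=0$ is bounded.

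**(F3) Poincaré inequality** (Brascamp and Lieb, 1976). If $X$ is a standard Gaussian conditioned on a convex set of positive probability, then $\mathbb E\|\varphi(X)-\mathbb E\varphi(X)\|^2\le\mathbb E\|\nabla\varphi(X)\|_F^2$. The same holds for the image of $X$ under a linear contraction.

**(F4) Transportation inequality** (Talagrand, 1996). For the standard Gaussian law $\gamma$, the quadratic Wasserstein distance satisfies $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$.

**(F5) Smoothing.** If $|\varphi|\le1$ and $g(x)=\mathbb E\varphi(x+\tau G)$, then $\|\nabla^3g\|_F\le\sqrt6/\tau^3$. This is Bessel's inequality for the Hermite polynomials of degree three.

**(F6) Maximal correlation** (Gebelein, 1941). If $g,g'$ are jointly Gaussian standard variables with correlation $\rho$, then $|\operatorname{Cov}(\varphi(g),\varphi(g'))|\le|\rho|\operatorname{Var}\varphi(g)$.

**(F7) Gaussian channel identities** (Payaró and Palomar, 2009). Let $\theta$ follow a finite Gaussian mixture with common covariance. Let $m$ and $\Gamma$ be its posterior mean and covariance given $Y=\theta+s^{-1/2}Z$. Then $\Gamma$ is bounded,

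$$\nabla m=s\Gamma,\qquad\frac{d}{ds}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\|\Gamma\|_F^2.$$

**(F8) Second-order Stein formula** (Bellec and Zhang, 2021). For a Lipschitz vector field $\varphi$,

$$\mathbb E\big(Z^\top\varphi(Z)-\operatorname{div}\varphi(Z)\big)^2=\mathbb E\|\varphi(Z)\|^2+\mathbb E\operatorname{tr}\big(\nabla\varphi(Z)^2\big).$$

## Appendix B. Proofs of Main Results

### B.1 Proof of Proposition 1

**(a)** Let $P_k\in\mathcal B(a/k)$. By Cauchy–Schwarz, for every function $g$ and event $\mathcal E$,

$$|\mathbb E_{P_k}g-\mathbb E_Pg|\le\sqrt{(a/k)\operatorname{Var}_Pg},\qquad P_k^{\otimes k}(\mathcal E)\le e^{a/2}P^{\otimes k}(\mathcal E)^{1/2}. \tag{6}$$

Thus $\sqrt k\,\mathbb E_{P_k}\xi$ is bounded. Pass to a subsequence on which it tends to some $\theta$.

By (6) and Assumption 1, the covariance of $\xi$ under $P_k$ tends to the identity and the Lindeberg condition holds. Hence $\Xi_k\Rightarrow\theta+Z$. By (6) and (F1), $\sqrt k\,C(w^\star(P_k)-w^\star)\to S(\theta)$. The second bound in (6) transfers $o_P(1)$ terms to $P_k$. The truncated risk therefore tends to

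$$\mathbb E\min\{b,\|\delta(\theta+Z)-S(\theta)\|^2\}.$$

Every $\theta$ occurs in this way. Let $\xi^{(k)}$ be $\xi\mathbf 1\{\|\xi\|\le k^{1/4}\}$ minus its mean. For large $k$, put $dP_{k,\theta}=(1+k^{-1/2}\theta^\top\xi^{(k)})\,dP$. This law belongs to $\mathcal B(\|\theta\|^2/k)$ and has $\sqrt k\,\mathbb E_{P_{k,\theta}}\xi\to\theta$. Letting $b\to\infty$ proves the formula.

For the $M$-estimator, (F1) and the uniform law of large numbers give the required expansion with $\delta=S$.

**(b)** Fix a finitely supported prior $\pi$, and put $s_{k,\theta}=\sqrt k\,C(w^\star(P_{k,\theta})-w^\star)$. Take $b$ larger than the limiting squared diameter of these points. Projecting $\sqrt k(T_k-Cw^\star)$ onto their convex hull shows that its truncated Bayes risk is eventually at least

$$\mathbb E_P\min_v\sum_\theta\pi_\theta L_{k,\theta}\|v-s_{k,\theta}\|^2,$$

where $L_{k,\theta}$ is the likelihood ratio of the $k$ samples. These ratios converge jointly in law to $\exp(\theta^\top Z-\|\theta\|^2/2)$. Fatou's lemma and (F2) give $\mathcal R(T_k)\ge R^\star$.

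Conversely, let $\delta$ have maximal risk at most $R$. By homogeneity,

$$\delta_\sigma(y):=\sigma\delta(y/\sigma)\quad\text{satisfies}\quad\sup_\theta\mathbb E\|\delta_\sigma(\theta+\sigma G)-S(\theta)\|^2\le\sigma^2R. \tag{7}$$

For $\sigma>1$, the rule $y\mapsto\mathbb E\delta_\sigma(y+\sqrt{\sigma^2-1}\,G)$ is continuous. By Jensen's inequality, its maximal risk at unit noise is at most $\sigma^2R$. Apply (a), and let $\sigma\downarrow1$ and $R\downarrow R^\star$.

**(c)** Suppose that $S(\theta)=A\theta$ on an open set, and hence on an open cone. Any finitely supported prior can be translated into this cone. The minimax risk for $A\theta$ over $\mathbb R^n$ is $\|A\|_F^2$, so (F2) gives $V\le R^\star$. Clearly $R^\star\le R_M$.

Finally, write $S(\theta)=S(\Pi_U\theta)+A_0\theta$, with $A_0\Pi_U=0$. Then $V=V_U+\|A_0\|_F^2$, where $V_U$ is the corresponding quantity for $S|_U$. This restriction is $\sqrt{V_U}$-Lipschitz. Since $A_0Z$ is centered and independent of $\Pi_UZ$, we get $R_M\le rV_U+\|A_0\|_F^2$. ∎

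### B.2 Proof of Theorem 2

By (F3), the variance of $S(\theta+Z)$ is at most $V\le R^\star$. Its bias equals that of $S|_U$ at $\Pi_U\theta$.

For any unit vector $a$, the function $a^\top S|_U$ has minimax risk at most $R^\star$. Indeed, one can supply independent noise in $U^\perp$, apply a rule for $S$, and average over that noise. Theorem 3 therefore bounds the squared norm of the bias by a constant times $\sqrt{q/\log q}\,R^\star$. This proves the upper bound.

For large $q$, apply Theorem 6 with $N\asymp q/\log q$, together with Proposition 1(b). For bounded $q$, use (5) with $\Sigma=\mathrm{Id}$ and the inequality $R_M\ge R^\star$. ∎

### B.3 Proof of Theorem 3

After scaling $S$, it suffices to bound the bias by a constant times $(q/\log q)^{1/4}$ when some rule $\delta$ has maximal risk at most one. The argument for $V\le R^\star$ above then shows that $S$ is 1-Lipschitz. Fix $\theta$, and put

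$$\Phi(B)=\mathbb ES(\theta+B^{1/2}Z),\qquad0\preceq B\preceq\mathrm{Id}.$$

**Step 1: one reduction of the covariance.** We claim that for every such $B$ there is a matrix $0\prec\Lambda\preceq\mathrm{Id}$ with

$$\log\det\Lambda^{-1}\le4q,\qquad\big|\Phi(B)-\Phi\big(B-B^{1/2}\Lambda B^{1/2}\big)\big|\le48q^{1/6}. \tag{8}$$

Pull the partition back under $z\mapsto\theta+B^{1/2}z$. This gives a partition into at most $2^q$ convex sets. Use the notation of Lemma 5, and set $\sigma=5q^{1/6}$. The distance in that lemma is then less than $1/10$.

The centroid of a convex set lies in its closure, and $S$ is continuous and linear on each piece. Thus

$$S(\theta+m_I)=\mathbb E[S(\theta+X)\mid I].$$

This variable has mean $\Phi(B)$ and, by (F3), variance at most one. For $Y=\theta+m_I+\sigma G$, (7) and Chebyshev's inequality show that

$$|\delta_\sigma(Y)-\Phi(B)|\le4(\sigma+1) \tag{9}$$

with probability at least $15/16$.

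Now let $Y'=\theta+(B-\Gamma_I)^{1/2}Z'+\sigma G$. By Lemma 5, (9) holds for $Y'$ with probability at least $15/16-1/10$. Conditioning on $I$ and using (7) and (F3) again, we also have

$$|\delta_\sigma(Y')-\Phi(B-\Gamma_I)|\le4(\sigma+1)$$

with probability at least $15/16$. Finally, $p_I\ge2^{-q-1}$ with probability at least $1/2$.

The three failure probabilities sum to less than one. Hence some index $i$ satisfies

$$p_i\ge2^{-q-1},\qquad|\Phi(B)-\Phi(B-\Gamma_i)|\le8(\sigma+1)\le48q^{1/6}.$$

Take $\Lambda=\operatorname{Cov}(Z\mid I=i)$. Then $\Gamma_i=B^{1/2}\Lambda B^{1/2}$, and $\Lambda\preceq\mathrm{Id}$ by (F3). A Gaussian maximizes entropy for a given covariance, so

$$\log(1/p_i)=\mathrm{KL}\big(\operatorname{Law}(Z\mid I=i)\,\|\,\gamma\big)\ge\tfrac12(\log\det\Lambda^{-1}-r).$$

Therefore $\log\det\Lambda^{-1}\le r+2(q+1)\log2\le4q$. This proves (8).

**Step 2: iteration.** Put $t=q^{-1/24}$ and $q'=96q/\log q$. A matrix $\Lambda$ as in (8) has at most $q'$ eigenvalues below $t$. Let $\Pi$ project onto the span of its remaining eigenvectors. Since $0\preceq B\preceq\mathrm{Id}$,

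$$\operatorname{tr}(B\Lambda)\ge t\operatorname{tr}(B\Pi)\ge t(\operatorname{tr}B-q').$$

Start from $B_0=\mathrm{Id}$ and apply Step 1 repeatedly. The resulting matrices satisfy $0\preceq B_{j+1}\preceq B_j$ and

$$\operatorname{tr}B_{j+1}-q'\le(1-t)(\operatorname{tr}B_j-q').$$

After $j_0=\lceil t^{-1}\log q\rceil$ steps, $\|B_{j_0}\|_F^2\le\operatorname{tr}B_{j_0}\le q'+1$. By (8) and Lemma 4,

$$|\Phi(\mathrm{Id})-\Phi(0)|\le48j_0q^{1/6}+3(q'+1)^{1/4}\lesssim q^{5/24}\log q+(q/\log q)^{1/4}.$$

Since $5/24<1/4$, the right side is $\lesssim(q/\log q)^{1/4}$. ∎

### B.4 Proof of Theorem 6

**Step 1: folding.** This step follows Ben-Tal and Nemirovski (2001). Given unit vectors $a_1,\dots,a_q$ and $v_0=\theta\in\mathbb R^N$, define

$$z_i=(-a_i^\top v_{i-1})_+,\qquad v_i=v_{i-1}+2z_ia_i. \tag{10}$$

Each step reflects the vector, if necessary, into the half-space $a_i^\top v\ge0$.

Let $l_0=\lceil\log_2(2\pi N)\rceil$ and $\phi_l=\pi2^{1-l}$. For each $j=2,\dots,N$ in turn, use the vectors

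$$\sin(\phi_l)e_1-\cos(\phi_l)e_j,\qquad l=1,\dots,l_0.$$

Repeat the last vector until the list has length $q$; the repetitions do not change $v$.

After the $l$-th fold in the plane $(e_1,e_j)$, the angle in that plane lies in $[0,\phi_l]$. Since $\phi_{l_0}\le1/N$, induction on $j$ gives

$$e_1^\top v_q\ge\cos(1/N)^N\|\theta\|\ge\big(1-\tfrac1{2N}\big)\|\theta\|. \tag{11}$$

**Step 2: a least-squares realization.** Let $A$ have rows $a_i^\top$. Let $L$ be unit lower triangular with $L_{ij}=2a_i^\top a_j$ for $j<i$. The vector $z$ in (10) is the unique solution of $0\le z\perp Lz+A\theta\ge0$. For $\epsilon>0$, define

$$z^\epsilon(\theta)=\arg\min_{z\ge0}\sum_i\epsilon^i(Lz+A\theta)_i^2,\qquad s(\theta)=e_1^\top\big(\theta+2A^\top z^\epsilon(\theta)\big).$$

After rescaling rows, the optimality conditions read

$$0\le z\ \perp\ Q_\epsilon(Lz+A\theta)\ge0,$$

where $Q_\epsilon$ is upper triangular with $(Q_\epsilon)_{ji}=\epsilon^{i-j}L_{ij}$. Note that $Q_\epsilon\to\mathrm{Id}$ as $\epsilon\to0$.

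For each support $I$, the linear map giving $z^\epsilon$ therefore converges to the map $z_I=-L_{II}^{-1}(A\theta)_I$, $z_{I^c}=0$. For this limiting map, $\theta+2A^\top z$ is a product of reflections applied to $\theta$. So the gradient of every linear piece of $s$ has norm tending to one.

In particular, $z^\epsilon$ stays bounded on the unit sphere. Any limit point of $z^\epsilon(\theta_\epsilon)$, with $\theta_\epsilon\to\theta$, solves the limiting complementarity system. Thus $s(\theta)\to e_1^\top v_q$ uniformly on the sphere. By (11), we can fix $\epsilon$ so that

$$\|\nabla s\|\le1+1/N\ \text{ a.e.},\qquad s(\theta)\ge(1-1/N)\|\theta\|.$$

Euler's identity $\theta^\top\nabla s(\theta)=s(\theta)$ now gives $\|\nabla s(\theta)-\theta/\|\theta\|\|^2\le5/N$ almost everywhere. Hence

$$s-\|\cdot\|\ \text{ is }\sqrt{5/N}\text{-Lipschitz}. \tag{12}$$

For $\alpha,\beta>0$, take

$$F(z,t;\zeta)=\frac\beta2\Big[\sum_i\epsilon^i(\alpha Lz+A\zeta)_i^2+\big(t-e_1^\top(\zeta+2\alpha A^\top z)\big)^2\Big].$$

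This objective is strongly convex, $w^\star=0$, and exactly the $q$ bounds $z_i\ge0$ are weakly active. The empirical solution depends only on $\bar\zeta_k$. The gradient at zero is an injective linear function of $\zeta$, so we may take $\xi=\zeta$.

The $t$-component of $S$ is $s$. The $z$-component is $z^\epsilon/\alpha$. The dual component is $\alpha\beta$ times a fixed Lipschitz map. Choose $\alpha$ large and then $\beta$ small, so that these last two components are $N^{-1/2}$-Lipschitz. Their combined plug-in risk is then at most two.

**Step 3: the risks.** At $\theta=0$ we obtain $R_M\ge\mathbb Es(Z)^2\ge N/4$.

With $Y=\theta+Z$, the estimator (4) corresponds to the continuous rule $s(Y)-\|Y\|+(\|Y\|^2-N)_+^{1/2}$. By (12), its error is at most

$$\sqrt{5/N}\,\|Z\|+\big|(\|Y\|^2-N)_+^{1/2}-\|\theta\|\big|.$$

Write $\|Y\|^2-N=\|\theta\|^2+2\theta^\top Z+(\|Z\|^2-N)$. The second term above is then at most

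$$\big|\|Z\|^2-N\big|^{1/2}+2|\theta^\top Z|/\|\theta\|,$$

with the last summand omitted when $\theta=0$. The error thus has $L^2$ norm at most $\sqrt5+(2N)^{1/4}+2$, uniformly in $\theta$. Proposition 1(a) completes the proof. ∎

### B.5 Proof of Theorem 7

Let $a_i^\top$ be the rows of $A$, and let $g\sim\mathcal N(0,1)$. The following lemma is proved in Appendix C.3.

**Lemma 10.** *Under the conditions of Theorem 7, the following holds with probability at least $1-e^{-c_0q}$. The matrix $A$ has full column rank, $\|A\|\le2\sqrt q$, and $q^{-1}\sum_i\|a_i\|\ge\sqrt N/2$. Moreover, for all 1-Lipschitz $\varphi_1,\dots,\varphi_q$ and every probability law of a unit vector $e\in\mathbb R^N$,*

$$\mathbb E_e\Big[\frac1q\sum_i\big(\varphi_i(a_i^\top e)-\mathbb E\varphi_i(g)\big)\Big]^2\lesssim N^{-1/2}+\|\mathbb Eee^\top\|_F. \tag{13}$$

Fix such an $A$. We may take $S(\theta)=q^{-1}\sum_i((\Sigma^{1/2}\theta)_i)_+$. Then $V\le\|\Sigma\|/q\le5$ and $R_M\le\operatorname{tr}\Sigma/q\le4N+1$.

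The bias at zero is $q^{-1}\sum_i\sqrt{\Sigma_{ii}/(2\pi)}\gtrsim\sqrt N$, so $R_M\asymp N$.

Let $B$ project onto the range of $A$. Since $\Sigma^{1/2}B\Sigma^{1/2}\succeq AA^\top$, we also have $\mathbb ES(BZ)\gtrsim\sqrt N$. Lemma 4, with $\|B\|_F=\sqrt N$, gives $R^\star\gtrsim\sqrt N$.

It remains to prove $R^\star\lesssim\sqrt N$. By (F2), it suffices to bound the Bayes risk for a finitely supported prior on $\eta$, given the observation $\eta+Z'+AZ$.

**Step 1: reduction to the factors.** Replacing $\eta$ by $\eta+Z'$ in the target changes it by at most one in $L^2$. Write $\eta+Z'=A\vartheta+b$, with $b$ orthogonal to the range of $A$. The observation determines $b$ and $\vartheta+Z$.

Condition on $b$. Then $\vartheta$ follows a finite Gaussian mixture with common covariance. The target is

$$\Psi(\vartheta)=q^{-1}\sum_i(a_i^\top\vartheta+b_i)_+,$$

which is 2-Lipschitz. All bounds below are uniform in $b$.

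**Step 2: a noise level with small posterior correlations.** We use the averaging argument of Eldan (2020) and El Alaoui and Montanari (2022). In the notation of (F7), $\mathbb E\operatorname{tr}\Gamma\le N/s$. Integrating its derivative over $[1/2,1]$, we find an $s$ in this interval with

$$\mathbb E\|\Gamma\|_F^2\le4N. \tag{14}$$

Adding noise cannot decrease the Bayes risk. We may therefore work with $Y=\vartheta+\sigma Z$, where $\sigma^2=1/s\in[1,2]$. Put $v=\vartheta-m(Y)$, so that $\mathbb E\|v\|^2\le2N$.

**Step 3: estimating $\|v\|$.** Define the observable quantity

$$\rho^2=\big(\|Y-m\|^2+2\operatorname{tr}\Gamma-\sigma^2N\big)_+,$$

the positive part of Stein's unbiased risk estimate. Before the positive part is taken, its difference from $\|v\|^2$ equals

$$\sigma^2(\|Z\|^2-N)+2(\sigma Z^\top v+\operatorname{tr}\Gamma).$$

The first summand has second moment at most $8N$. Given $\vartheta$, the map $Z\mapsto\sigma v$ has Jacobian $-\Gamma$. By (F8) and (14), $\mathbb E(\sigma Z^\top v+\operatorname{tr}\Gamma)^2\le8N$. Consequently,

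$$\mathbb E(\rho-\|v\|)^2\le\mathbb E\big|\rho^2-\|v\|^2\big|\le9\sqrt N. \tag{15}$$

**Step 4: estimating the target.** Use the estimator

$$\hat\Psi=q^{-1}\sum_i\mathbb E_g(a_i^\top m+b_i+\rho g)_+.$$

Let $e=v/\|v\|$. By (15), $\mathbb E(\Psi(\vartheta)-\Psi(m+\rho e))^2\le36\sqrt N$.

If $\rho=0$, then $\Psi(m+\rho e)=\hat\Psi$. Otherwise apply (13) conditionally on $Y$, with $\varphi_i(x)=(a_i^\top m+b_i+\rho x)_+/\rho$. Since $\mathbb E[vv^\top\mid Y]=\Gamma$, we obtain

$$\mathbb E\big[(\Psi(m+\rho e)-\hat\Psi)^2\mid Y\big]\lesssim\frac{\rho^2}{\sqrt N}+\|\Gamma\|_F+\mathbb E\big[\,|\rho^2-\|v\|^2|\ \big|\ Y\big].$$

By (14) and (15), the right side has expectation $\lesssim\sqrt N$. ∎

### B.6 Proof of Theorem 8

Let $h_0(y)$ solve (3) without the inequalities; it is linear in $y$. The solution $h(y)$ of (3) is the projection of $h_0(y)$ onto the feasible cone, in the norm that $\nabla_x^2\mathcal L^\star$ induces on $\operatorname{null}(J_+)$. Projections are nonexpansive, so

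$$\|h(y)-h(y')\|^2\le\kappa\|h_0(y-y')\|^2.$$

Since $M\succ0$, the map $T$ is onto, and since $\Sigma\succ0$, so is $TD$. Thus $h(D\theta)=h_0(D\theta)$ on the nonempty open set $\{TD\theta>0\}$. It follows that

$$R_M\le\kappa\,\mathbb E\|h_0(DZ)\|^2\le\kappa V\le\kappa R^\star.$$

For the converse we may assume $\kappa\ge14$. Put $\alpha^2=\kappa/7$ and $N=\lceil\alpha^4\rceil$, and take $q$ and $\Sigma$ from Theorem 7. Add to (5) a variable $t\in[-1,1]$ and the term

$$\frac1{2\alpha^2}\big(t-\alpha\mathbf 1^\top x/\sqrt q-\zeta_0\big)^2,$$

where $\zeta_0\sim\mathcal N(0,1)$ is independent of $\zeta$. The gradient covariance is nonsingular. In the variables $(x,t/\alpha)$, the eigenvalues of the Hessian lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. Its condition number in $(x,t)$ is therefore at most $7\alpha^2=\kappa$.

In the limit problem, $x=\eta_+$ and $t=\alpha\sqrt q\cdot q^{-1}\sum_i(\eta_i)_++\eta_0$. Theorem 7 gives $R_M\gtrsim\alpha^2qN$.

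Now estimate $x$ and $\eta_0$ by plugging in, and estimate the average of the positive parts by a nearly minimax rule. This gives

$$R^\star\lesssim\operatorname{tr}\Sigma+\alpha^2q\sqrt N+1\lesssim qN.$$

Hence $R_M/R^\star\gtrsim\kappa$. ∎

### B.7 Proof of Theorem 9

If $R_M=V$, use Proposition 1(c). Suppose conversely that $R_M=R^\star$. We exploit the smoothness of Bayes rules, a classical source of inadmissibility results (Sacks, 1963).

**Step 1: smooth maps cannot approximate a crease.** Choose finitely many hyperplanes through zero such that $S$ is linear on each closed chamber of the arrangement. Call a common facet of two chambers a *crease* if their Jacobians differ. Let $\mathcal K$ be the union of the creases. On any open ball missing $\mathcal K$, the map $S$ is linear.

We claim that for each $K>0$ there is $c_K>0$ such that

$$\int_{\|y-z\|\le1}\|S(y)-\delta(y)\|^2dy\ge c_K \tag{16}$$

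whenever $z\in\mathcal K$ and the second derivatives of $\delta$ are bounded by $K$ on this ball.

For each crease, fix a relative interior point $e$ with $\|e\|\le1/2$. Fix also a small ball around $e$ contained in the two adjacent chambers. If $z$ belongs to the crease, adding $z$ preserves both chambers, because they are convex cones. Thus, for $v$ in a ball of fixed radius, $S(z+e+v)-S(z+e)$ is a nonlinear homogeneous map of $v$ that does not depend on $z$.

On the ball $\|v\|\le\epsilon$, its root mean square distance from the affine maps is a positive constant times $\epsilon$. The corresponding distance for $\delta$ is $O(K\epsilon^2)$. Taking $\epsilon$ small proves (16).

**Step 2: nearly least favorable priors avoid the creases.** By (F2), take finitely supported priors whose Bayes risks tend to $R^\star$. For one such prior, let $p$ be the density of $Y=\theta+Z$, and let $\delta(Y)=\mathbb E[S(\theta)\mid Y]$. By orthogonality,

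$$\Delta:=\mathbb E\|S(Y)-\delta(Y)\|^2\le R_M-\text{Bayes risk},$$

so $\Delta\to0$ along the sequence of priors.

Let $Q(y)=\mathbb E[e^{\|\theta-y\|^2/4}\mid Y=y]$. Then $\mathbb EQ(Y)=2^{n/2}$. Bayes' formula gives

$$\frac{p(y+v)}{p(y)}=e^{-\|v\|^2/2}\,\mathbb E[e^{v^\top(\theta-y)}\mid Y=y],$$

$$\delta(y+v)-S(y)=\frac{\mathbb E[(S(\theta)-S(y))e^{v^\top(\theta-y)}\mid Y=y]}{\mathbb E[e^{v^\top(\theta-y)}\mid Y=y]}.$$

Fix $a>0$, and suppose that $Q(y)\le a$ and $\|v\|\le a+1$. By Jensen's inequality, the first expression is bounded below by a positive constant. Since $S$ is Lipschitz, the second has bounded second derivatives in $v$. Both bounds depend only on $a$ and $S$.

If also $\operatorname{dist}(y,\mathcal K)\le a$, then (16) yields

$$p(y)\le K_a\int_{\|y'-y\|\le a+1}\|S(y')-\delta(y')\|^2p(y')\,dy'.$$

Integrate over such $y$, and apply Markov's inequality to $Q$. With a constant $K_a'$ independent of the prior, we get

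$$\mathbb P(\operatorname{dist}(Y,\mathcal K)\le a)\le K_a'\Delta+2^{n/2}/a. \tag{17}$$

**Step 3: conclusion.** Let $\mathcal E=\{\operatorname{dist}(Y,\mathcal K)>a,\ \|Z\|<a\}$. On this event, $S(Y)-S(\theta)=\nabla S(\theta)Z$. Since $Z$ is independent of $\theta$ and $S$ is $\sqrt V$-Lipschitz,

$$\text{Bayes risk}\le\mathbb E\|S(Y)-S(\theta)\|^2\le V+V\,\mathbb E\big[\|Z\|^2\mathbf 1_{\mathcal E^c}\big].$$

Pass to the limit along the priors, and then let $a\to\infty$. By (17) and Cauchy–Schwarz, the last term vanishes. Hence $R_M=R^\star\le V$. ∎

## Appendix C. Proofs of Supporting Lemmas

### C.1 Proof of Lemma 4

Assume $B\ne0$. Let $\delta$ have maximal risk at most $R$, and put $h(x)=\mathbb E\delta_\sigma(x+\sigma G)$. By (7), $|h-S|\le\sigma\sqrt R$. Differentiating the Gaussian density gives

$$\langle B,\nabla^2h(x)\rangle=\sigma^{-2}\,\mathbb E\big[(\delta_\sigma(x+\sigma G)-S(x))(G^\top BG-\operatorname{tr}B)\big].$$

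By Cauchy–Schwarz, its absolute value is at most $\sqrt{2R}\,\|B\|_F/\sigma$. Integrating the heat equation with covariance $B$ over unit time, we obtain

$$|\mathbb ES(\theta+B^{1/2}Z)-S(\theta)|\le\Big(2\sigma+\frac{\|B\|_F}{\sqrt2\,\sigma}\Big)\sqrt R.$$

Take $\sigma=\|B\|_F^{1/2}$, and let $R\downarrow R^\star(S)$. ∎

### C.2 Proof of Lemma 5

By (F3), $\operatorname{Cov}(Z\mid I=i)\preceq\mathrm{Id}$, and so $\Gamma_i\preceq B$. Put $\tau^2=\sigma^2/2\ge2$. We compare both laws in the lemma with that of

$$\tilde Y=X+(\sigma^2\mathrm{Id}-\Gamma_I)^{1/2}G.$$

**Step 1: Gaussian replacement within a set.** We apply the Poincaré inequality twice, in the spirit of Chatterjee (2009). Fix a measurable $\varphi:\mathbb R^r\to[0,1]$, and condition on $I=i$. Define

$$g(x)=\mathbb E\varphi\big(m_i+x+(\sigma^2\mathrm{Id}-\Gamma_i)^{1/2}G\big).$$

Since $\sigma^2\mathrm{Id}-\Gamma_i\succeq\tau^2\mathrm{Id}$, (F5) gives $\|\nabla^3g\|_F\le7/\sigma^3$.

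Put $X_0=X-m_i$ and $X_1=\Gamma_i^{1/2}G'$. Then $\mathbb Eg(X_0)=\mathbb E[\varphi(\tilde Y)\mid I=i]$ and $\mathbb Eg(X_1)=\mathbb E\varphi(m_i+\sigma G)$. For $0<t<1$, let

$$\psi(x)=t^{-1/2}\,\mathbb E\nabla g(\sqrt t\,x+\sqrt{1-t}\,X_1),\qquad\bar A=\mathbb E\nabla\psi(X_0).$$

Gaussian integration by parts in $X_1$ gives

$$\frac d{dt}\mathbb Eg(\sqrt tX_0+\sqrt{1-t}X_1)=\tfrac12\big(\mathbb E\langle X_0,\psi(X_0)\rangle-\langle\Gamma_i,\bar A\rangle\big)=\tfrac12\mathbb E\langle X_0,\psi(X_0)-\bar AX_0\rangle.$$

The vector $X_0$ is centered and $\mathbb E\|X_0\|^2\le r$. By Cauchy–Schwarz and two applications of (F3), the absolute value of the derivative is at most

$$\frac{\sqrt r}2\big(\mathbb E\|\nabla\psi(X_0)-\bar A\|_F^2\big)^{1/2}\le\frac{\sqrt r}2\big(\mathbb E\|\nabla^2\psi(X_0)\|_F^2\big)^{1/2}\le\frac{7\sqrt r}{2\sigma^3}.$$

Integrating over $t$ and averaging over $i$ yields

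$$d_{\rm TV}(m_I+\sigma G,\ \tilde Y)\le\frac{7\sqrt r}{2\sigma^3}. \tag{18}$$

**Step 2: decoupling the set from the point.** Let $\Upsilon=(\tau^2\mathrm{Id}-\Gamma_I)^{1/2}G$. Then $\tilde Y$ has the law of $X+\Upsilon+\tau G'$.

The vector $\Upsilon$ carries little information about $Z$. The eigenvalues of $\Gamma_I/\tau^2$ lie in $[0,1/2]$, where $-x-\log(1-x)\le x^2$. The mutual information therefore satisfies

$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z\mid\Upsilon)\,\|\,\gamma\big)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\tau^2\mathrm{Id}-\Gamma_I)\,\|\,\mathcal N(0,\tau^2\mathrm{Id})\big)\le\frac r{2\tau^4}.$$

By (F4) and $B\preceq\mathrm{Id}$,

$$\mathbb E\,W_2^2\big(\operatorname{Law}(X\mid\Upsilon),\ \mathcal N(0,B)\big)\le r/\tau^4.$$

The distance between $x+\tau G'$ and $x'+\tau G'$ in total variation is at most $\|x-x'\|/\tau$. Coupling conditionally on $\Upsilon$, we conclude that

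$$d_{\rm TV}\big(\tilde Y,\ B^{1/2}Z'+\Upsilon+\tau G'\big)\le\frac{\sqrt r}{\tau^3}\le\frac{3\sqrt r}{\sigma^3}. \tag{19}$$

The second vector in (19) has the mixture law stated in the lemma. Adding (18) and (19) completes the proof. ∎

### C.3 Proof of Lemma 10

The rank condition holds almost surely. The two norm bounds fail with probability exponentially small in $q$, by Gaussian concentration.

Let $n_0=\lceil\sqrt N\rceil$. Fix unit vectors $e_1,\dots,e_{n_0}\in\mathbb R^N$ and a unit vector $\omega\in\mathbb R^{n_0}$. Put

$$\chi^2=1+\Big(\sum_{j\ne l}\langle e_j,e_l\rangle^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $\sum_{j,l}|\omega_j\omega_l\langle e_j,e_l\rangle|\le\chi^2$. With $p_t=\mathbb P(g>t)$, define

$$\Theta(a)=\sup_{\operatorname{Lip}\varphi\le1}\sum_j\omega_j\big(\varphi(a^\top e_j)-\mathbb E\varphi(g)\big)=\int_{\mathbb R}\Big|\sum_j\omega_j\big(\mathbf 1\{a^\top e_j>t\}-p_t\big)\Big|\,dt.$$

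The first expression shows that $\Theta$ is $\chi$-Lipschitz. The second, together with (F6), gives

$$\mathbb E\Theta(a_1)\le\chi\int\sqrt{p_t(1-p_t)}\,dt=:K_1\chi.$$

By Gaussian concentration, $q^{-1}\sum_i\Theta(a_i)\le(K_1+1)\chi$ except with probability $e^{-q/2}$.

Take a union bound with each $e_j$ in a $(1/n_0)$-net of the sphere and $\omega$ in a $(1/2)$-net. There are at most $(3n_0)^{Nn_0}5^{n_0}\le e^{q/4}$ choices when $K_0$ is large. Write

$$\Delta(e)=q^{-1}\sum_i\big(\varphi_i(a_i^\top e)-\mathbb E\varphi_i(g)\big).$$

On the resulting event, for all 1-Lipschitz $\varphi_i$ and all tuples from the net,

$$\sum_j\Delta(e_j)^2\lesssim1+\Big(\sum_{j\ne l}\langle e_j,e_l\rangle^2\Big)^{1/2}. \tag{20}$$

Rounding an arbitrary tuple to the net changes each $\Delta(e_j)$ by at most $2/n_0$, since $\|A\|\le2\sqrt q$. It changes the right side of (20) by at most two. So (20) holds for all tuples of unit vectors.

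Finally, let $e_1,\dots,e_{n_0}$ be independent copies of $e$. Since $\mathbb E\langle e_1,e_2\rangle^2=\|\mathbb Eee^\top\|_F^2$, taking expectations in (20) gives

$$n_0\,\mathbb E\Delta(e)^2\lesssim1+n_0\|\mathbb Eee^\top\|_F.$$

This is (13). ∎
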